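\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{\mathbb R}
\renewcommand\vec[1]{{\bm #1}}

\begin{document}

\title{A Short Proof of the Exact Recovery Boundary for\\ Sparse Anomalies in High-Dimensional Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anomalous ports in network telescope traffic can be located by removing common trends with principal component analysis (PCA) and thresholding what remains. Kartsioukas et al.\ justify this procedure by a phase-transition theorem for exact support recovery and by a bound on the error of the PCA step. We give short, self-contained proofs for both. The impossibility half of the theorem is obtained by deleting one anomaly and changing measure in one coordinate. This argument covers all estimators and unequal amplitudes, and it involves neither the optimal estimator nor the maximum of the noise over the anomaly-free streams. The PCA bound is false as printed. We correct it and prove a sharper form from Weyl's inequality.
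\end{abstract}

\section{Introduction}

A network telescope produces one time series for each monitored port. These series share daily and weekly cycles, whereas a new scanning campaign usually shifts only a few of them. Kartsioukas, Tandon, Gao, Mirkovic, Kallitsis and Stoev~\cite{source} exploit this contrast: they project out the leading principal components and flag the ports with large residuals.

Their claim of optimality rests on the \emph{exact support recovery} theorem~\cite[Thm.~III.3]{source}, which they quote from Gao and Stoev~\cite{gs-book}. It gives a boundary for the amplitude of the anomalies, above which thresholding finds all affected ports and below which every procedure fails. The link between this theorem and their algorithm is their proposition on the \emph{resilience of PCA}~\cite[Prop.~III.2]{source}, which bounds the distortion caused by the projection.

In this paper, we simplify the proofs of both results. \textbf{Our contributions are}: 1) we prove the exact support recovery theorem in full, using one Gaussian likelihood ratio, union bounds and the elementary Gaussian tail estimates (Section~\ref{app:thm}); 2) we prove a corrected resilience bound without the Davis--Kahan theorem, principal angles or trace inequalities, and gain a factor $\sqrt k$ in two of its three terms, where $k$ is the number of trends (Sections~\ref{app:prop} and~\ref{app:proj}); and 3) we show by example that the resilience bound does need correcting.

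\section{Related Work}

Butucea et al.~\cite{bnst} obtain sharp conditions for exact recovery in the Gaussian sequence model from non-asymptotic bounds on the Hamming risk. Gao and Stoev~\cite{gs,gs-book} study the probability of exact recovery through concentration of maxima, including for dependent and non-Gaussian errors, which we do not treat. The simplest route known to us to a lower bound for all estimators is that of~\cite{gs} and of Butucea et al.~\cite[Thms.~5 and~6, Cor.~2]{bmnt}. It shows that, for $s$ anomalies of equal amplitude, selecting the $s$ largest observations is optimal, and then analyzes that rule.

Our argument belongs to a different family. Changing measure on the event that a likelihood ratio is small is the device of Verd\'u and Han~\cite{vh}. Scarlett and Cevher~\cite[Thm.~2]{sc} apply it to support recovery after revealing part of the support to the estimator. In their bound the hidden part is chosen before the noise is drawn, and hiding one index in this way gives only the range $\overline r<1$ in Theorem~\ref{thm:main} below. The step that we add is a sum over all choices of the hidden index, which reaches the sharp boundary. Takeuchi~\cite{takeuchi} has recently given information-theoretic converses in a similar model, but for squared error.

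For the PCA step, \cite{source} invokes the variant of the Davis--Kahan theorem~\cite{dk} due to Yu et al.~\cite{yws}. We need only the case of an exactly low-rank matrix, and we prove it directly. That inequality is standard, and so are the two ideas in its proof: see Kato~\cite[Ch.~I]{kato} for the orthogonal splitting of a difference of projections, and Achlioptas and McSherry~\cite{am} for the use of Weyl's inequality in low-rank approximation.

\section{Methodology}\label{sec:method}

\subsection{Problem Formulation}

At a fixed time, $p$ data streams are observed as
\[
\vec x=B\vec f+\vec z,\qquad \vec z:=\vec u+\vec\epsilon .
\]
Here $B$ is a deterministic $p\times k$ matrix, the trends satisfy $\|\vec f\|\le c_f\sqrt k$, and the anomaly $\vec u$ has second moments $\Sigma_u:=\E[\vec u\vec u^\top]$. The noise is normalized so that $\E[\vec\epsilon\vec\epsilon^\top]=I_p$, as in the proof given in~\cite{source}. We write $\|\cdot\|$ for the Euclidean and operator norms, $\vec e_i$ for the coordinate vectors, and $[p]:=\{1,\dots,p\}$.

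Let $\Sigma:=BB^\top$ and let $\widehat\Sigma$ be any symmetric estimate of it. Denote by $P$ the orthogonal projection onto the range of $B$, and by $\widehat P$ the one onto the span of $k$ leading orthonormal eigenvectors of $\widehat\Sigma$. The residual is $\vec r:=(I_p-\widehat P)\vec x$. Two questions arise:
\begin{itemize}
\item[(i)] \textit{Filtering}: How close is $\vec r$ to $\vec z$?
\item[(ii)] \textit{Identification}: When can the support $S:=\{i\in[p]:u(i)\ne0\}$ be recovered from $\vec z$?
\end{itemize}

\subsection{Filtering under Incoherence Conditions}

The incoherence conditions of~\cite{source} are, for some $\phi=\phi(p)>0$,
\begin{equation}\label{e:inc}
\lambda_{\min}(B^\top B)\ge\phi,\qquad \max_{i,j}|B(i,j)|\le C.
\end{equation}
They imply $\phi\le\|B\vec e_1\|^2\le pC^2$. Put
\begin{align*}
\Delta&:=\big(\E\|\widehat\Sigma-\Sigma\|^2\big)^{1/2},\\
K&:=c_fCk\sqrt p+\sqrt p+\sqrt{\operatorname{tr}\Sigma_u},\\
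R&:=\frac{2\Delta K}{\phi}+C\sqrt{\frac k\phi}\,\big(1+\|\Sigma_u\|^{1/2}\big).
\end{align*}

\begin{prop}[Resilience of PCA]\label{p:pca}
Under \eqref{e:inc}, $\E|r(i)-z(i)|\le R$ for all $k\le p$ and $i\in[p]$. Moreover,
\begin{equation}\label{e:mse}
\E\big(r(i)-z(i)\big)^2\le R^2
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $\widehat\Sigma$ is independent of $(\vec\epsilon,\vec u)$;
\item[(b)] $\vec\epsilon$ and $\vec u$ are independent ${\cal N}(0,I_p)$ vectors and $p\ge5$.
\end{itemize}
\end{prop}

Case (b) lets $\widehat\Sigma$ depend on the current observation in any way. It therefore includes the long-range dependent Gaussian model of~\cite[Prop.~V.3]{source} with unit variances.

\begin{rem}\label{rem:printed}
In~\cite{source}, inequality \eqref{e:mse} is stated with $R$ replaced by
\[
R_0:=\sqrt k\,\frac{2\Delta K}{\phi}+\frac{\sqrt k\,C}{\phi}+\frac{kC^2\sqrt p}{\phi}\|\Sigma_u\|^{1/2}.
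\]
Two corrections are needed. First, the middle term should be $\sqrt k\,C/\sqrt\phi$, which is what the computation in~\cite{source} yields. Call the corrected sum $R_1$. Second, that computation bounds the terms containing $\widehat P-P$ only in first moment, and a second-moment bound requires a further hypothesis such as (a) or (b). Section~\ref{s:examples} gives counterexamples on both points. Since $\phi\le pC^2$, we have $R\le R_1$, with the first and third terms smaller by a factor of at least $\sqrt k$.
\end{rem}

\subsection{Statistical Limits of Identification}

Suppose now that we observe $\vec z=\vec u+\vec\epsilon$, where $\vec\epsilon\sim{\cal N}(0,I_p)$ is independent of $\vec u$. Write $L:=\sqrt{2\log p}$, let $\Phi$ be the standard normal distribution function, and set $\overline\Phi:=1-\Phi$. The signal is parameterized as in~\cite{source}.
\begin{itemize}
\item \textbf{Sparsity.} For a fixed $\beta\in(0,1]$,
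\begin{equation}\label{e:sparse}
s:=|S|\asymp p^{1-\beta}.
\end{equation}
\item \textbf{Amplitude.} For fixed $\underline r\le\overline r$,
\begin{equation}\label{e:amp}
\sqrt{\underline r}\,L\le u(i)\le\sqrt{\overline r}\,L,\qquad i\in S.
\end{equation}
\end{itemize}
A claim that \emph{every} estimator fails must treat the locations as unknown, since a constant estimator recovers one prescribed support. As in~\cite{gs,bmnt}, we express this by placing the anomalies uniformly at random.

\begin{thm}[Exact support recovery]\label{thm:main}
Take any sequence of signals obeying \eqref{e:sparse} and \eqref{e:amp}, and let $g(\beta):=(1+\sqrt{1-\beta})^2$. As $p\to\infty$:
\begin{enumerate}
\item If $\overline r<g(\beta)$ and the coordinates of $\vec u$ are permuted uniformly at random, then $\P[\widehat S=S]\to0$ for every estimator $\widehat S=\widehat S_p(\vec z)$.
\item If $\underline r>g(\beta)$, then $\P[\widehat S=S]\to1$ for $\widehat S:=\{j:z(j)>t_p\}$, whenever $\overline\Phi(t_p)\sim\alpha(p)/p$ with $\alpha(p)\to0$ and $\alpha(p)p^\delta\to\infty$ for all $\delta>0$.
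\end{enumerate}
\end{thm}

\begin{rem}
In part 1 the estimator may be randomized and may know $s$ and the list of amplitudes. The minimax form follows, because the worst placement is no better than the average one. An estimator that commutes with permutations has the same success probability for all placements, so it fails for each fixed sequence of signals. So does thresholding at any data-dependent level, since it succeeds only if selecting the $s$ largest observations does.
\end{rem}

The idea behind part 1 is as follows. If one anomaly is deleted from the data, no estimator can guess its position with probability above $1/(p-s+1)$. If the noise at that position is negative enough, the deletion changes the likelihood by a factor much smaller than $p/s$. Below the boundary, at least one of the $s$ anomalies is very likely to meet such noise.

\section{Evaluation}

\subsection{Comparison with Earlier Proofs}

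The route of~\cite{gs,bmnt} to part 1 of Theorem~\ref{thm:main} has four steps. One finds the Bayes rule, identifies it with the $s$ largest observations by monotonicity of the likelihood ratio, bounds the largest anomaly-free observation from below, and bounds the smallest anomalous one from above. For a signal with unequal amplitudes, the likelihood of a support must also be averaged over the assignments of amplitudes to positions. Our proof keeps the last step and replaces the others by the single inequality \eqref{e:key}, which needs no modification for unequal amplitudes. Part 2 is the usual union bound, and we claim no novelty for it.

For the resilience bound, \cite{source} estimates five terms by means of the Davis--Kahan theorem, the principal-angle formula for $\|\widehat P-P\|$ and von Neumann's trace inequality. We estimate two terms, and the only perturbation result that we quote is Weyl's inequality.

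\subsection{Necessity of the Corrections}\label{s:examples}

Both examples use $k=1$, $B=C\vec 1$ with $\vec 1$ the all-ones vector, $\phi=pC^2$, $f_t\equiv c_f=1$, and i.i.d.\ ${\cal N}(0,I_p)$ noise vectors. The estimate is $\widehat\Sigma=n^{-1}\sum_{t=-n}^{-1}\vec x_t\vec x_t^\top$ and the residual is taken at time $0$. We fix $p$ and let $n\to\infty$.

\subsubsection{The middle term}
Take $C=4$ and $\vec u_t\equiv0$. Then $\widehat\Sigma\to\Sigma+I_p$ in mean square, so $\Delta\to1$ and $\widehat P\to P$ in probability. Hence $r(1)-z(1)\to-(P\vec\epsilon)(1)$ in probability, and Fatou's lemma gives $\liminf\E(r(1)-z(1))^2\ge1/p$. However,
\[
R_0\to\frac{5}{8\sqrt p}+\frac1{4p}<\frac1{\sqrt p}.
\]

\subsubsection{Arbitrary dependence}
Take $C=1$ and $p>256$. Let $A$ be an event of probability $1/(np)$ that is independent of the noise. Set $\vec u_t=\sqrt{np}\,1_A\,\vec e_1$ for $t\in\{-1,0\}$, and $\vec u_t=0$ otherwise. In mean square, $\widehat\Sigma$ tends to $\Sigma+I_p$ given $A^c$, and to $\Sigma+I_p+p\,\vec e_1\vec e_1^\top$ given $A$. Thus $\Delta\to1$, $\Sigma_u=\vec e_1\vec e_1^\top$ and
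\[
R_1\to\frac6{\sqrt p}+\frac2p<\frac12 .
\]
The leading eigenvector of the second limit is proportional to $\vec e_1+\vec 1/\sqrt p$. So, given $A$, the ratio $(r(1)-z(1))/\sqrt{np}$ tends in probability to $-(1+p^{-1/2})/2$. Therefore $\liminf\E(r(1)-z(1))^2\ge1/4>\lim R_1^2$.

\section{Appendix}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:thm}

We start with a bound that holds in every dimension.

\begin{lem}\label{le:delete}
Fix $a_1,\dots,a_s\in(0,a]$. Let $J=(J_1,\dots,J_s)$ be a uniformly random list of distinct elements of $[p]$, independent of $\vec\epsilon\sim{\cal N}(0,I_p)$. Put $\vec z=\vec\epsilon+\sum_\ell a_\ell\vec e_{J_\ell}$ and $S=\{J_1,\dots,J_s\}$. Then, for every estimator $\widehat S$ and every $b\in\R$,
\begin{equation}\label{e:finite}
\P[\widehat S(\vec z)=S]\le\Phi(b)^s+\frac{s\max\{1,e^{a^2/2-ab}\}}{p-s+1}.
\end{equation}
\end{lem}

\begin{proof}
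By conditioning on any randomization, we may take $\widehat S$ to be deterministic. Fix $\ell$ and delete the $\ell$-th anomaly: $\vec y:=\vec z-a_\ell\vec e_{J_\ell}$. Given $\vec\epsilon$ and $(J_m)_{m\ne\ell}$, the set $\widehat S(\vec y)$ is determined, while $S$ is uniform over $p-s+1$ different sets. Hence $\P[\widehat S(\vec y)=S]\le1/(p-s+1)$.

Given $J$, the ratio of the density of $\vec z$ to that of $\vec y$ at a point $\vec w$ is $e^{a_\ell w(J_\ell)-a_\ell^2/2}$. This is at most $e^{a_\ell^2/2-a_\ell b}$ where $w(J_\ell)\le a_\ell-b$. Since $z(J_\ell)=a_\ell+\epsilon(J_\ell)$, it follows that
\begin{equation}\label{e:key}
\P\big[\widehat S(\vec z)=S,\ \epsilon(J_\ell)\le-b\big]\le\frac{e^{a_\ell^2/2-a_\ell b}}{p-s+1}.
\end{equation}
The exponent is convex in $a_\ell\in[0,a]$, so it is at most $\max\{0,a^2/2-ab\}$. Sum \eqref{e:key} over $\ell$, and add the probability $\Phi(b)^s$ that $\epsilon(J_\ell)>-b$ for all $\ell$.
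\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\gamma:=\sqrt{1-\beta}\in[0,1)$, so that $s\asymp p^{\gamma^2}$. We use the tail estimates $\Phi'(t+1)\le\overline\Phi(t)\le e^{-t^2/2}$, valid for $t\ge0$.

\emph{Part 1.} The hypothesis $0<\sqrt{\overline r}<1+\gamma$ gives $(\sqrt{\overline r}-\gamma)^2<1$, that is, $\overline r-2\gamma\sqrt{\overline r}<\beta$. Choose $c<\gamma$, with $c>0$ if $\gamma>0$, so close to $\gamma$ that
\[
\theta:=\overline r-2c\sqrt{\overline r}<\beta .
\]
Apply \eqref{e:finite} with $a=\sqrt{\overline r}\,L$ and $b=cL$. Its second term is $O(p^{-\beta}+p^{\theta-\beta})$, which vanishes. If $\gamma=0$, then $b\to-\infty$, so the first term vanishes as well. If $\gamma>0$, the first term is at most
\[
e^{-s\overline\Phi(cL)}=\exp\big(-p^{\gamma^2-c^2+o(1)}\big)\to0 .
\]

\emph{Part 2.} For large $p$ we have $t_p>0$ and $e^{-t_p^2/2}\ge\overline\Phi(t_p)=p^{-1+o(1)}$, so $t_p\le(1+o(1))L$. Since $\sqrt{\underline r}-1>\gamma$, a union bound gives
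\begin{align*}
\P[\widehat S\ne S]&\le p\,\overline\Phi(t_p)+s\,\overline\Phi\big(\sqrt{\underline r}\,L-t_p\big)\\
&\le(1+o(1))\alpha(p)+p^{\gamma^2-(\sqrt{\underline r}-1)^2+o(1)}\to0.\qedhere
\end{align*}
\end{proof}

\subsection{Proof for Proposition~\ref{p:pca}}\label{app:prop}

Write $\eta:=\|\widehat\Sigma-\Sigma\|$ and $\|X\|_{L^2}:=(\E X^2)^{1/2}$.

\begin{proof}
Because $PB=B$, we have $\vec r-\vec z=(P-\widehat P)\vec x-P\vec z$. By Lemma~\ref{le:proj} below,
\begin{equation}\label{e:path}
|r(i)-z(i)|\le\min\{1,2\eta/\phi\}\,\|\vec x\|+|(P\vec e_i)^\top\vec z| .
\end{equation}
For the second term, \eqref{e:inc} gives
\[
\|P\vec e_i\|^2=\vec e_i^\top B(B^\top B)^{-1}B^\top\vec e_i\le kC^2/\phi,
\]
and hence
\[
\|(P\vec e_i)^\top\vec z\|_{L^2}\le C\sqrt{k/\phi}\,\big(1+\|\Sigma_u\|^{1/2}\big).
\]
For the first term, $\|B\|\le C\sqrt{pk}$ gives
\[
\|\vec x\|\le Y:=c_fCk\sqrt p+\|\vec\epsilon\|+\|\vec u\|,\qquad\|Y\|_{L^2}\le K .
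\]
By the Cauchy--Schwarz inequality, $\E[\eta Y]\le\Delta K$, which proves the first-moment bound. In case (a), $\eta$ and $Y$ are independent, so $\|\eta Y\|_{L^2}\le\Delta K$, and \eqref{e:mse} follows from the triangle inequality in $L^2$.

In case (b), $\vec z\sim{\cal N}(0,2I_p)$ and $\|\vec x\|\le K+T$, where $T:=(\|\vec z\|-2\sqrt p)_+$. The first term in \eqref{e:path} is thus at most $2\eta K/\phi+T$. The centered chi-square variable $W:=\|\vec z\|^2/2-p$ has $\E W^4=12p(p+4)$, and
\[
T\le\frac{(W-p)_+}{2\sqrt p}\le\frac{W^2}{8p^{3/2}} .
\]
For $p\ge5$, therefore,
\[
\E T^2\le\frac{27}{80p}\le\frac{(2-\sqrt2)^2}{p}\le(2-\sqrt2)^2\frac{kC^2}{\phi}.
\]
The second term in \eqref{e:path} now has $L^2$ norm at most $\sqrt2\,C\sqrt{k/\phi}$. The three bounds add up to $2\Delta K/\phi+2C\sqrt{k/\phi}=R$.
\end{proof}

\subsection{A bound on the difference of the projections}\label{app:proj}

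Weyl's inequality~\cite[Sec.~4.3]{hj} states that, for each $j$, the $j$-th largest eigenvalues of two symmetric matrices differ by at most the operator norm of the difference of the matrices.

\begin{lem}\label{le:proj}
If $\lambda_{\min}(B^\top B)\ge\phi>0$, then $\|P-\widehat P\|\le\min\{1,2\eta/\phi\}$.
\end{lem}

\begin{proof}
Put $Q:=I_p-P$ and $\widehat Q:=I_p-\widehat P$. In the identity
\[
(P-\widehat P)\vec v=(P\widehat Q)\widehat Q\vec v-(Q\widehat P)\widehat P\vec v
\]
the two terms are orthogonal, and $\|\widehat Q\vec v\|^2+\|\widehat P\vec v\|^2=\|\vec v\|^2$. Since $Q\widehat P=(\widehat PQ)^\top$, this shows that
\[
\|P-\widehat P\|\le\max\{\|P\widehat Q\|,\|\widehat PQ\|\}\le1 .
\]
We may therefore assume that $\eta<\phi/2$. The matrix $\Sigma$ has $k$ eigenvalues that are at least $\phi$, and the rest are zero. By Weyl's inequality, the $k$ leading eigenvalues of $\widehat\Sigma$ exceed $\phi/2$, and the rest lie in $[-\eta,\eta]$. In particular, $\|\Sigma\vec w\|\ge\phi\|P\vec w\|$ and $\|\widehat\Sigma\vec w\|\ge(\phi/2)\|\widehat P\vec w\|$ for all $\vec w$. Consequently,
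\begin{align*}
\phi\,\|P\widehat Q\|&\le\|\Sigma\widehat Q\|\le\eta+\|\widehat\Sigma\widehat Q\|\le2\eta,\\
(\phi/2)\|\widehat PQ\|&\le\|\widehat\Sigma Q\|=\|(\widehat\Sigma-\Sigma)Q\|\le\eta.\qedhere
\end{align*}
\end{proof}

\end{document}
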